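\documentclass[12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[A sharp criterion for selection dynamics]{A sharp convergence criterion for the selection dynamics of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the large time behavior of $f_t=\sigma(a-Bf)$, the Liu--Markowich model of an infinitely deep and wide residual network. Let $\sigma$ be any nonlinear, non-decreasing, Lipschitz activation with $\sigma(0)=0$, and consider the weight operators $B$ with numerical range in $\{\re z\ge\psi(|\im z|)\}$, where $\psi\ge0$ is convex and $\psi(0)=0$. We prove that, for all these operators and all data, $f_t$ converges strongly to a velocity selected by $a$ and $B$ if and only if $\int_0^1\psi(r)r^{-2}dr=\infty$. When the integral is finite, arbitrarily small perturbations of a steady state can grow linearly, although every nonzero mode of $B$ is damped. For a sector of half-angle $\theta$ we obtain the dimension-free decay rate $t^{-\cos\theta}$, and show that the worst-case relaxation time is exponential in $\tan\theta$.
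\end{abstract}
\maketitle

\section{Introduction}
Residual networks \cite{He16} can be made very deep, and their usefulness then depends on how a signal behaves after passing through many layers. Continuum models turn this into a question about the large time behavior of an evolution equation. Liu and Markowich \cite{LM} took the limit in both depth and width. For coefficients that do not vary with depth, their forward problem is
\begin{equation}\label{main}
\partial_t f(y,t)=\sigma\Big(a(y)-\int_Y b(y,z)f(z,t)\,dz\Big),\qquad f(\cdot,0)=f_I .
\end{equation}

Let $B$ be the integral operator in \eqref{main}. When its symmetric part is non-negative, the main large time result of \cite{LM}, Theorem 3.2, shows that an energy decreases and that its dissipation is integrable. It adds further bounds for symmetric $B$. For the ReLU activation, solutions grow at most linearly \cite[Proposition 3.5]{LM}. Convergence is proved only near a steady state and for $B$ of finite rank \cite[Theorem 3.4]{LM}, with a comment that the rank restriction can be removed.

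In this paper we determine when these estimates can be improved to global convergence. The answer is an Osgood-type condition on the order of contact between the numerical range of $B$ and the imaginary axis. The condition is necessary and sufficient, and it is the same for every nonlinear monotone Lipschitz activation that vanishes at zero. If it holds, the velocity $f_t$ converges for every bias and every input, whether or not a steady state exists, and the limit does not depend on the input. If it fails, the nonlinearity can pass energy to ever slower modes before these are damped. In particular, the extension of \cite[Theorem 3.4]{LM} to infinite rank is false for each of these activations.

\subsection{Discrete networks and nearly antisymmetric weights}
Equation \eqref{main} arises from the recursion
$$
z_{l+1}=z_l+\tau\sigma(a-Bz_l),\qquad z_l\in\R^N,
$$
as $\tau\to0$ and $N\to\infty$. The variable $t$ measures depth and $y$ labels the neurons. Antisymmetric weights, possibly with a small damping, have been proposed as a way to propagate signals without amplifying or erasing them \cite{HR17,CCHC}. Our results quantify the damping needed for relaxation uniformly in the width. Suppose that $\|B\|\le1$ and that the numerical range of $B$ lies in a sector of half-angle $\theta$ close to $\pi/2$. A linear network then relaxes within a depth of order $\tan\theta$. For every nonlinear activation, the worst-case depth is exponential in $\tan\theta$.

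\subsection{Organization}
Section 2 fixes the setting, identifies the selected velocity and states the criterion, Theorem \ref{criterion}. Section 3 proves sufficiency and the decay rate. Section 4 constructs the solutions that prove necessity and the lower bound on the relaxation time.

\subsection{Related work}
The theory of \cite{LM} was continued by Markowich and Portaro \cite{MP}, who treat several training data, controllability and viscosity solutions on a finite horizon. In finite dimension, the equation for $u=a-Bf$ is a Persidskii system, and our energy is its classical Lyapunov function \cite{KB}. Contraction criteria for such networks are given in \cite{DPB,CGDRB}. For infinite-dimensional Lur'e systems, stability results of circle criterion type are proved in \cite{GLO}.

If $B=B^\top\ge0$, then $B^{1/2}f$ follows the gradient flow of a convex functional. Convergence of the energy and the rate $1/t$ are then classical \cite{Br}; see \cite{SW} for their optimality. The variational description of an asymptotic velocity goes back to Pazy \cite{Pa}. Recent versions in finite dimension are due to Hirai and Sakabe \cite{HS} and, for flows driven by a nonlinear function of the gradient, to Hirai \cite{Hi}. We claim no novelty for symmetric $B$, nor for Lemma \ref{velocity}, which is a form of Fenchel duality. For non-symmetric $B$ the gradient structure is lost, and the map $u\mapsto B\sigma(u)$ need not be monotone. Linear $\sigma$ is covered by the theorem of Arendt--Batty and Lyubich--V\~u \cite{AB,LV}; see Remark \ref{linear}. We know of no earlier sharp criterion for nonlinear $\sigma$.

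Section 4 uses several ideas from elsewhere. The Fourier representation of a function by ridge functions is due to Irie and Miyake \cite{IM}; see also \cite{SM}. Energy cascades through designed resonances appear in \cite{CKSTT,Tao}. Triad interactions with a second, sign-alternating invariant, and their golden ratio spacing, come from shell models of turbulence \cite{LPPPV,CM}.

\section{Mathematical formulation}
\subsection{The forward problem}
Let $Y$ be a domain in a Euclidean space and let $H=L^2(Y)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The following is assumed throughout.

\medskip
\noindent{\bf Assumption 1.} The activation $\sigma$ is non-decreasing and Lipschitz with constant $L>0$, and $\sigma(0)=0$. Moreover $a,f_I\in H$ and $b\in L^2(Y\times Y)$.
\medskip

This includes ReLU, leaky ReLU, ELU, $\tanh$ and $\arctan$. We call $\sigma$ \emph{nonlinear} if it is not a multiple of the identity. The right side of \eqref{main} is Lipschitz on $H$, so there is a unique solution $f\in C^1([0,\infty);H)$. We write $N(B)$ and $R(B)$ for the kernel and the range of $B$, and set
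$$
u=a-Bf,\qquad v=f_t=\sigma(u),\qquad \Sigma(r)=\int_0^r\sigma,\qquad E(u)=\int_Y\Sigma(u)\,dy.
$$
The functional $E$ is convex and has the $L$-Lipschitz gradient $\sigma(u)$. Hence \cite[Theorem 18.15]{BC}
\begin{equation}\label{convex}
\frac1{2L}\|\sigma(w)-\sigma(u)\|^2\le E(w)-E(u)-(\sigma(u),w-u)\le\frac L2\|w-u\|^2,
\end{equation}
and the conjugate $E^*(w)=\sup_u\{(u,w)-E(u)\}$ is strongly convex.

Put $B_s=\frac12(B+B^\top)$ and $K=\frac12(B-B^\top)$. We always assume $B_s\ge0$, and use the seminorm $[w]=(B_sw,w)^{1/2}$. If $Bw=0$ or $B^\top w=0$, then $[w]=0$ and so $B_sw=0$. Thus $N(B)=N(B^\top)$. From $u_t=-Bv$ and \eqref{convex} we get
\begin{equation}\label{energy}
\frac d{dt}E(u)=-[v]^2,\qquad \int_0^\infty[v]^2dt\le E(u(0)),\qquad \|v\|^2\le2LE(u).
\end{equation}
The first two relations are part 1) of \cite[Theorem 3.2]{LM}.

\subsection{The selected velocity}
Let $E_{\min}=\inf_{g\in H}E(a-Bg)\ge0$. The infimum need not be attained.

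\begin{lem}\label{velocity}
The functional $w\mapsto(a,w)-E^*(w)$ has a unique maximizer $v_\infty$ on $N(B)$, and
\begin{equation}\label{gap}
\|\sigma(u)-v_\infty\|^2\le4L\,(E(u)-E_{\min})\qquad\text{for all }u\in a+R(B).
\end{equation}
If $a\in\overline{R(B)}$, or if \eqref{main} has a steady state, then $E_{\min}=0$ and $v_\infty=0$.
\end{lem}

\begin{proof}
For $u_1,u_2\in a+R(B)$, two applications of \eqref{convex} at the midpoint give
$$
\|\sigma(u_1)-\sigma(u_2)\|^2\le4L\,(E(u_1)+E(u_2)-2E_{\min}).
$$
So $\sigma(u)$ has a common limit $v_\infty$ along all minimizing sequences, and \eqref{gap} holds.

For $\eta>0$ let $g_\eta$ minimize $E(a-Bg)+\frac\eta2\|g\|^2$, and put $u_\eta=a-Bg_\eta$ and $v_\eta=\sigma(u_\eta)$. As $\eta\to0$ we have $E(u_\eta)\to E_{\min}$, hence $v_\eta\to v_\infty$. Since $B^\top v_\eta=\eta g_\eta$ and $\eta\|g_\eta\|^2\le2E(a)$, it follows that $B^\top v_\infty=0$. Moreover
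$$
E^*(v_\eta)=(u_\eta,v_\eta)-E(u_\eta)=(a,v_\eta)-\eta\|g_\eta\|^2-E(u_\eta)\le(a,v_\eta)-E_{\min}.
$$
By lower semicontinuity, $(a,v_\infty)-E^*(v_\infty)\ge E_{\min}$. On the other hand, every $w\in N(B)$ satisfies $(a,w)-E^*(w)=(u_\eta,w)-E^*(w)\le E(u_\eta)$. Thus $v_\infty$ is a maximizer, and it is unique by strong convexity.

Finally, $\sigma(u)=0$ implies $E(u)=0$. Either of the last hypotheses therefore gives $E_{\min}=0$, and then $v_\infty=0$ because $\|\sigma(u)\|^2\le2LE(u)$.
\end{proof}

For ReLU, $v_\infty$ is the projection of $a$ onto the cone $\{w\in N(B):w\ge0\}$.

\subsection{The criterion}
Let $W(B)=\{(Bz,z):z\in L^2(Y;\C),\ \|z\|=1\}$ be the numerical range. For $z=w+iv$ with $w,v\in H$,
\begin{equation}\label{range}
\re(Bz,z)=[w]^2+[v]^2,\qquad |\im(Bz,z)|=2|(Kw,v)|.
\end{equation}
Let $\psi:[0,\infty)\to[0,\infty)$ be convex with $\psi(0)=0$. Then $\psi(r)/r$ is non-decreasing, and
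$$
\Omega_\psi=\{z\in\C:\ \re z\ge\psi(|\im z|)\}
$$
is closed and convex. The hypothesis $B_s\ge0$ alone corresponds to $\psi=0$. The decisive condition is
\begin{equation}\label{osgood}
\int_0^1\frac{\psi(r)}{r^2}\,dr=\infty .
\end{equation}

\begin{thm}\label{criterion}
Fix any nonlinear $\sigma$ satisfying Assumption 1. The following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{osgood} holds.
\item[(ii)] For every $B$ with $W(B)\subset\Omega_\psi$ and all $a,f_I\in H$, we have $f_t(t)\to v_\infty$ strongly in $H$ as $t\to\infty$.
\item[(iii)] For every $B$ with $W(B)\subset\Omega_\psi$, the solutions with $a=0$ and $\|f_I\|$ small enough satisfy $\|f(t)\|=o(t)$.
\end{enumerate}
\end{thm}

Since $v_\infty=0$ when $a=0$, (ii) implies (iii). The other two implications are Theorems \ref{global} and \ref{unstable}. As an example, if $\psi(r)=r|\log r|^{-\alpha}$ near $0$, with $\alpha\ge0$, then convergence holds exactly for $\alpha\le1$.

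\begin{rem}\label{linear}
The nonlinearity of $\sigma$ is needed. By \cite{AB,LV}, a bounded $C_0$-semigroup tends strongly to zero if the spectrum of its generator meets $i\R$ in a countable set containing no eigenvalue of the adjoint. If $\psi>0$ on $(0,\infty)$, this applies to $e^{-tB}$ on $N(B)^\perp$. For linear $\sigma$, statement (ii) then holds without \eqref{osgood}.
\end{rem}

\section{Large time asymptotics of the forward problem}
The first two theorems of this section use only the boundedness of $B$, and not its compactness.

\subsection{A global convergence result}
\begin{thm}\label{global}
Suppose that $W(B)\subset\Omega_\psi$ and that \eqref{osgood} holds. Then, for all $a,f_I\in H$,
$$
E(u(t))\to E_{\min},\qquad \|f_t(t)-v_\infty\|\to0,\qquad \|f(t)-tv_\infty\|=o(t).
$$
\end{thm}

\begin{proof}
By \eqref{gap} it suffices to prove the first limit. Suppose that it fails. As $E(u(t))$ is non-increasing, there are $g\in H$ and $\delta>0$ with $E(u(t))\ge E(a-Bg)+\delta$ for all $t$. For $t\ge1$ set
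$$
w(t)=\frac{f(t)-g}{t}=\frac{f_I-g}{t}+\frac1t\int_0^tv(s)\,ds,\qquad D(t)=[w(t)]^2+[v(t)]^2.
$$
By \eqref{energy} there is $M$ with $\|w\|^2+\|v\|^2\le M$. By \eqref{energy} and Hardy's inequality, $D\in L^1(1,\infty)$.

Convexity of $E$ gives $\delta\le(v,u-(a-Bg))=-t(Bw,v)$. Hence
$$
\frac\delta t\le\frac12D(t)+|(Kw,v)|,
$$
so at each time either $D\ge\delta/t$ or $2|(Kw,v)|\ge\delta/t$. In the second case, \eqref{range} with $z=w+iv$ yields
$$
D\ge\|z\|^2\,\psi\Big(\frac{\delta}{t\|z\|^2}\Big)\ge M\psi\Big(\frac\delta{Mt}\Big).
$$
In the first case we use $\psi(\delta/(Mt))\le\psi(\delta/M)/t$. In both cases $\psi(\delta/(Mt))\le CD(t)$, with $C$ independent of $t\ge1$. Therefore
$$
\frac\delta M\int_0^{\delta/M}\frac{\psi(r)}{r^2}\,dr=\int_1^\infty\psi\Big(\frac\delta{Mt}\Big)dt<\infty,
$$
which contradicts \eqref{osgood}.
\end{proof}

\subsection{Decay rates for sectorial weights}
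For $0\le\theta<\pi/2$, call $B$ \emph{$\theta$-sectorial} if $\re z\ge0$ and $|\im z|\le\tan\theta\,\re z$ on $W(B)$. Theorem \ref{global} applies to these operators with a linear $\psi$. When there is a steady state, we also obtain a rate.

\begin{thm}\label{rate}
Let $B\ne0$ be $\theta$-sectorial and let $\sigma(a-Bf_\infty)=0$. For every solution and every $\tau>0$, the function
\begin{equation}\label{lyap}
t\mapsto(t+\tau)^{\cos\theta}\Big(E(u(t))+\frac{[f(t)-f_\infty]^2}{2(t+\tau)}\Big)
\end{equation}
is non-increasing. In particular,
\begin{equation}\label{decay}
\|f_t(t)\|^2\le2LE(u(t))\le\frac{2L^2\|B\|^2\|f_I-f_\infty\|^2}{(1+L\|B\|t)^{\cos\theta}} .
\end{equation}
\end{thm}

\begin{proof}
Write $x=f-f_\infty$, $p=\frac12[x]^2$, $T=t+\tau$ and $\rho=\cos\theta$. Since $E(a-Bf_\infty)=0$, convexity gives
\begin{equation}\label{star}
E\le-(Bx,v)\le-\dot p+|(Kx,v)|.
\end{equation}
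Apply the sector condition to
$$
z=\frac{\sin\theta}{2T}\,x+i\Big(v-\frac{1-\rho}{2T}\,x\Big).
$$
Using \eqref{range}, $(Kx,x)=0$ and $\sin^2\theta+(1-\rho)^2=2(1-\rho)$, we find for $\theta>0$ that
$$
\frac\rho T|(Kx,v)|\le[v]^2-\frac{1-\rho}T\dot p+\frac{1-\rho}{T^2}p .
$$
This also holds for $\theta=0$, because then $K=0$. Together with \eqref{star} and $[v]^2=-\dot E$, it gives
$$
\dot E+\frac\rho TE+\frac{\dot p}T-\frac{1-\rho}{T^2}p\le0 .
$$
Multiplied by $T^\rho$, the left side is the derivative of \eqref{lyap}.

For \eqref{decay} take $\tau=1/(L\|B\|)$. Then $p(0)/\tau\le\frac L2\|B\|^2\|x(0)\|^2$, and $E(u(0))$ obeys the same bound by \eqref{convex}.
\end{proof}

\begin{rem}
At $\theta=0$ the exponent cannot be increased, even in rank one. Take ReLU, $Y=(0,1)$, $b=1$, $a(y)=-y^{1/k}$, $f_\infty=0$ and $f_I=-1$. Then $\mu=-\int_Yf$ solves $\dot\mu=-\mu^{k+1}/(k+1)$. Hence $\|f_t\|^2=C_k\mu^{k+2}$ is of order $t^{-1-2/k}$, and $k$ is arbitrary. The regime $\theta\to\pi/2$ is treated in Theorem \ref{slow}.
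\end{rem}

\begin{rem}
Let $B$ have finite rank, with $B_s\ge0$ and $(Bg,g)>0$ for $0\ne g\perp N(B)$. Let $\sigma'(0)>0$ and $a\in R(B)$. Here the classical Lyapunov argument gives exponential convergence for all data. Indeed, $E(u)\ge\kappa\min(\|u\|^2,\|u\|)$ on the finite-dimensional space $R(B)=N(B)^\perp$, for some $\kappa>0$. So $\|u\|^2\le CE$ along a solution. If $\Pi$ is the orthogonal projection onto $R(B)$, then $E\le(u,v)\le\|u\|\|\Pi v\|$, whence $E\le C\|\Pi v\|^2\le-C'\dot E$. Thus $E$ and $\|f_t\|$ decay exponentially.
\end{rem}

\section{Instability of steady states}
In this section $\sigma$ is nonlinear and $a=0$, so $f=0$ is a steady state. We prove two theorems by one construction.

\begin{thm}\label{unstable}
Suppose that \eqref{osgood} fails. There is a normal Hilbert--Schmidt operator $B$ with
$$
W(B)\subset\Omega_\psi,\qquad (Bg,g)>0\quad\text{for }0\ne g\perp N(B),
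$$
and there are data $f_I^j\to0$ in $H$ and constants $\kappa_j>0$, such that the corresponding solutions satisfy, for all $t\ge0$,
$$
\|u^j(t)\|=\|u^j(0)\|>0,\qquad\|f^j_t(t)\|\ge\kappa_j,\qquad\|f^j(t)\|\ge\kappa_jt .
$$
\end{thm}

Thus $f=0$ is unstable, and $u=0$ is not locally attracting in $R(B)$. Yet $B$ has the positivity required in \cite[Theorem 3.4]{LM}, and if $\sigma'(0)$ exists, every solution of the linearized equation $w_t=-\sigma'(0)Bw$ converges.

\begin{thm}\label{slow}
There are $\kappa>0$ and $\theta_0<\pi/2$, depending only on $\sigma$, with the following property. For each $\theta\in(\theta_0,\pi/2)$ there are a $\theta$-sectorial $B$ of finite rank with $\|B\|\le1$, and a datum $f_I\ne0$, such that
$$
\|f_t(t)\|\ge\kappa\|f_I\|\qquad\text{for }0\le t\le e^{\kappa\tan\theta}.
$$
\end{thm}

In the other direction, \eqref{decay} gives $\|f_t(t)\|<\kappa\|f_I\|$ for $t\ge e^{C\tan\theta}$, for all such operators and data. So the exponent in \eqref{decay} has the optimal order as $\theta\to\pi/2$.

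The solutions will have the form $u(y,t)=X(y)\cdot c$, where $c$ is a unit vector of amplitudes that travels toward slower and slower modes. We prescribe the path of $c$ explicitly. We then choose the joint distribution of the modes $X_m(y)$ so that $\sigma$ supplies exactly the force this path requires.

\subsection{Ridge representations}
We regard complex vectors as real ones, with $x\cdot c=\re\sum_m\bar x_mc_m$, and take gradients in this inner product. Let $\mathcal G$ be the space of smooth real functions on $\C^7\setminus\{0\}=\R^{14}\setminus\{0\}$ that are positively homogeneous of degree two. Let $\|G\|_{\mathcal G}$ be the $C^{17}$ norm on the unit sphere.

\begin{lem}\label{ridge}
There is a sign $\varsigma\in\{\pm1\}$ with the following property. To each $G\in\mathcal G$ with $G(-x)=\varsigma G(x)$ one can assign a real Schwartz function $p_G$ on $\R^{14}$, all of whose moments vanish, such that
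$$
|p_G(x)|\le C\|G\|_{\mathcal G}(1+|x|)^{-17},\qquad\int x\,\sigma(x\cdot c)\,p_G(x)\,dx=\nabla G(c)\quad\text{for }|c|=1 .
$$
The assignment is linear and commutes with orthogonal changes of variable.
\end{lem}

\begin{proof}
Since $|\Sigma(r)|\le Lr^2/2$ and $\sigma$ is nonlinear, $\Sigma$ is not a polynomial. Choose $\varsigma$ so that $\Sigma_\varsigma(r)=\frac12(\Sigma(r)+\varsigma\Sigma(-r))$ is not a polynomial. Let $\mathcal S$ be the space of real Schwartz functions $h$ on $\R$ with $h(-r)=\varsigma h(r)$ and $\hat h\in C_c^\infty(\R\setminus\{0\})$. We claim that some $h\in\mathcal S$ satisfies
\begin{equation}\label{hnorm}
\int\Sigma(r)h(r)\,dr=1,\qquad\int r\sigma(r)h(r)\,dr=2 .
\end{equation}

Put $\Xi=r\Sigma_\varsigma'-2\Sigma_\varsigma$. If the claim fails, then $\int\Xi h=0$ implies $\int\Sigma_\varsigma h=0$ on $\mathcal S$. So $\Sigma_\varsigma-\mu\Xi$ annihilates $\mathcal S$ for some $\mu\in\R$. It also annihilates functions of the opposite parity. Its Fourier transform is therefore supported at the origin, and it is a polynomial. Being bounded by $Cr^2$, it equals $\mu_0r^2$ for a constant $\mu_0$. The bounded function $\varphi=\Sigma_\varsigma/r^2$ then solves $\varphi-\mu r\varphi'=\mu_0$ on both half-lines. If $\mu=0$, this says $\varphi=\mu_0$. Otherwise $\varphi=\mu_0+C_\pm|r|^{1/\mu}$, and boundedness forces $C_\pm=0$. Hence $\Sigma_\varsigma$ is a polynomial, a contradiction.

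With $h$ as in \eqref{hnorm} and the convention $\hat p(\xi)=\int e^{-ix\cdot\xi}p(x)\,dx$, define
$$
\hat p_G(\xi)=\hat h(|\xi|)\,G(\xi/|\xi|).
$$
This function is smooth and supported in a fixed annulus, which gives the decay bound and the vanishing moments. By parity, $\hat p_G(r\omega)=\hat h(r)G(\omega)$ for all $r\in\R$ and $|\omega|=1$. Thus $p_G$ is real, and the image of $p_G\,dx$ under $x\mapsto x\cdot\omega$ is $G(\omega)h(r)\,dr$. Consequently
$$
\int\Sigma(t\,x\cdot\omega)\,p_G(x)\,dx=G(\omega)\int\Sigma(tr)h(r)\,dr,\qquad t>0 .
$$
By \eqref{hnorm}, the last integral has the same value and derivative at $t=1$ as $t^2$. So $c\mapsto\int\Sigma(x\cdot c)p_G\,dx$ has the same gradient as $G$ on the unit sphere.
\end{proof}

\subsection{Construction of the modes}
The densities $p_G$ change sign, and each involves only seven modes. We now combine infinitely many of them into one probability measure.

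Let $\varrho$ be a random variable with density $3^{-1/2}r^{-4}$ on $[3^{-1/2},\infty)$, so that $\Ex\varrho^2=1$. Let $\Ex_0$ denote expectation for the following law on $\C^\Z$: given $\varrho$, all real and imaginary parts are independent $N(0,\varrho^2)$ variables. By rotation invariance, finitely supported unit vectors $c$ satisfy
\begin{equation}\label{lambda}
\Ex_0[x\,\sigma(x\cdot c)]=\lambda c,\qquad\lambda:=\Ex_0[\re x_0\;\sigma(\re x_0)]>0 .
\end{equation}
Any seven of the $x_m$ have a radial joint density $p_0$. The event $1+|x|\le\varrho\le2(1+|x|)$ shows that
\begin{equation}\label{tail}
p_0(x)\ge C^{-1}(1+|x|)^{-17}.
\end{equation}

Put $I_n=\{n-3,\dots,n+3\}$ and $\tau_n(x)=x_{n-1}\bar x_n\bar x_{n+1}$. Call $c\in\C^\Z$ \emph{admissible} if $|c|=1$, its support lies in four consecutive indices, and $\tau_n(c)\in[0,\infty)$ for all $n$. For such $c$, $c_n\neq0$ implies $\supp c\subset I_n$.

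\begin{lem}\label{glue}
There is $\eta_0>0$, depending only on $\sigma$, such that the following holds. For each $n\in\Z$ let $G_n\in\mathcal G$ be a function of $(x_m)_{m\in I_n}$ with
$$
\|G_n\|_{\mathcal G}\le\eta_0,\qquad\supp G_n\subset\{\tau_n\ne0,\ |\arg\tau_n|<\pi/5\}.
$$
Then there is a random sequence $X\in\C^\Z$, whose real and imaginary parts are orthonormal in $L^2$, such that for every admissible $c$
\begin{equation}\label{force}
\Ex[X\sigma(X\cdot c)]=\lambda c+\sum_{n:\,c_n\ne0}\nabla G_n(c).
\end{equation}
\end{lem}

\begin{proof}
Let $\zeta=e^{2\pi i/5}$, and let $T_n$ multiply $x_n$ by $\zeta$ while fixing the other coordinates. Define
$$
\tilde G_n(x)=7\sum_{l=0}^4\cos\frac{4\pi l}5\,\big(G_n(T_n^lx)+\varsigma G_n(-T_n^lx)\big),\qquad q_n=p_{\tilde G_n}/p_0 .
$$
By Lemma \ref{ridge} and \eqref{tail}, $|q_n|\le1$ if $\eta_0$ is small. The ten maps $\pm T_n^l$ multiply $\tau_n$ by the ten tenth roots of unity. The support condition therefore gives
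\begin{equation}\label{local}
\tilde G_n=7G_n\quad\text{near every admissible $c$ with $c_n\ne0$.}
\end{equation}

For $k=0,\pm1$ we have $\sum_l\zeta^{-kl}\cos(4\pi l/5)=0$, and hence $\sum_l\zeta^{kl}\tilde G_n\circ T_n^l=0$. By Lemma \ref{ridge} the same holds for $q_n$. Suppose that $V$ is integrable and real-affine in $x_n$, that is, $V=V_0+V_1x_n+V_2\bar x_n$ with coefficients depending on the other coordinates. Averaging over the powers of $T_n$ gives
\begin{equation}\label{cancel}
\Ex_0[Vq_n\mid\varrho]=0 .
\end{equation}

To define $X$, choose $j\in\{0,\dots,6\}$ uniformly and independently of $\varrho$. The blocks $I_n$ with $n\equiv j\pmod 7$ partition $\Z$. Given $j$ and $\varrho$, let these blocks of $X$ be independent, with density $1+q_n$ relative to the Gaussian law of variance $\varrho^2$. These are probability densities by \eqref{cancel} with $V=1$. If $V$ depends on finitely many coordinates and grows at most quadratically, then
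\begin{equation}\label{product}
\Ex V(X)=\frac17\sum_{j=0}^6\Ex_0\Big[V\prod_{n\equiv j}(1+q_n)\Big],
\end{equation}
where the product runs over the blocks on which $V$ depends. As these blocks are disjoint, \eqref{cancel} allows us to delete the factor $1+q_n$ whenever $V$ is real-affine in $x_n$.

First let $V$ be a product of two real coordinates. At most one factor remains in each term of \eqref{product}, and it contributes nothing because $p_{\tilde G_n}$ has vanishing moments. So $\Ex V=\Ex_0V$, which is the orthonormality.

Next let $V=x_m\sigma(x\cdot c)$ with $c$ admissible. Only factors with $c_n\ne0$ remain, and there is at most one for each $j$. Thus
$$
\Ex V=\lambda c_m+\frac17\sum_{n:\,c_n\ne0}\Ex_0[Vq_n].
$$
If $m\notin I_n$, then $\Ex_0[Vq_n]=0$ by the symmetry $x_m\mapsto-x_m$. If $m\in I_n$, it is the $m$-th component of $7\nabla G_n(c)$, by Lemma \ref{ridge} and \eqref{local}. This proves \eqref{force}.
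\end{proof}

\subsection{An exact cascade}
Let $\gamma=(1+\sqrt5)/2$. The real solutions of the recursion
\begin{equation}\label{fib}
\nu_{m-1}=\nu_m+\nu_{m+1}
\end{equation}
are the linear combinations of $\gamma^{-m}$ and $(-\gamma)^m$. We need a traveling amplitude profile with one conservation law for each of these two solutions.

\begin{lem}\label{profile}
There is $A\in C^\infty(\R)$, positive on $(-2,2)$ and zero elsewhere, such that the translates $A_m(s)=A(s-m)$ satisfy
\begin{equation}\label{laws}
\sum_mA_m^2=1,\qquad\sum_m(-\gamma^2)^mA_m^2=0,
\end{equation}
and $\ell(s)=\sum_mmA_m(s)^2$ satisfies $\ell'>0$ and $\ell(s+1)=\ell(s)+1$.
\end{lem}

\begin{proof}
Let $\phi(r)=\exp(-1/(\frac94-r^2))$ for $|r|<\frac32$, and $\phi=0$ elsewhere. Set
$$
\pi_m(s)=\frac{\phi(s-m-\frac12)}{\sum_j\phi(s-j-\frac12)},\qquad A_m^2=\frac{\gamma^2\pi_m+\pi_{m-1}}{1+\gamma^2}.
$$
Near each end of the support of $A_m$ only one term is present, and $\sqrt\phi$ is smooth. So $A$ is smooth. An index shift gives \eqref{laws}, the identity for $\ell(s+1)$, and $\ell=\sum m\pi_m+(1+\gamma^2)^{-1}$. Hence $\ell'(s)$ is the covariance of $m$ and $(\log\phi)'(s-m-\frac12)$ under the weights $\pi_m(s)$. It is positive because $\log\phi$ is strictly concave and at least two weights are positive.
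\end{proof}

For $\epsilon>0$ and $s\in\R$ define
$$
\alpha_m(s)=-\frac{\gamma^{s-m}}{\epsilon\log\gamma},\qquad c_m=A_me^{i\alpha_m},\qquad k_m=i\gamma^{m-s}A_m'e^{i\alpha_m}.
$$
The phases solve \eqref{fib}, so $c(s)$ is admissible. The vector $g=c+\epsilon k$ satisfies
\begin{equation}\label{gdef}
g_m=i\epsilon\gamma^{m-s}c_m',\qquad g\cdot c=1,\qquad g\cdot c'=0 .
\end{equation}

Let $\delta_m\ge0$, $m\in\Z$, be damping ratios with small sum $\Theta=\sum_m\delta_m$. Put $d_m=i\delta_mg_m$ and
$$
\beta_m=\frac{i\gamma^{-m}}{1+i\delta_m},\qquad
\Lambda(s)=\frac{\lambda}{1+d\cdot c}\exp\int_0^s\frac{2\,d\cdot c'}{1+d\cdot c},\qquad F=\Lambda\,(g+d).
$$
The $\beta_m$ will be eigenvalues of $B$, and $F$ is the force required by the path. We have
\begin{equation}\label{beta}
\re\beta_m=\delta_m\im\beta_m,\qquad0<\im\beta_m\le|\beta_m|\le\gamma^{-m}.
\end{equation}
From \eqref{gdef} and the choice of $\Lambda$,
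\begin{equation}\label{motion}
\beta_mF_m=-\epsilon\Lambda\gamma^{-s}c_m',\qquad(F\cdot c)'=2F\cdot c' .
\end{equation}

\begin{prop}\label{cascade}
There are $\epsilon,\Theta_0\in(0,1)$, depending only on $\sigma$, such that the following holds whenever $\Theta\le\Theta_0$. We have $\lambda/2\le\Lambda\le2\lambda$ and $F\cdot c\ge\lambda/2$, and there is a random sequence $X$ with orthonormal real and imaginary parts such that
$$
\Ex[X\sigma(X\cdot c(s))]=F(s)\qquad\text{for all }s\in\R .
$$
\end{prop}

\begin{proof}
Write $F=\lambda c+\lambda\epsilon k+w$, where $w=(\Lambda-\lambda)g+\Lambda d$. For fixed $\epsilon$, the functions $c_m$ and $g_m$ are translates of two fixed functions in $C_c^\infty(\R)$. Hence $\|d\|_{C^{17}(\R)}+\int_\R|d\cdot c'|\le C_\epsilon\Theta$. When $\Theta$ is small in terms of $\epsilon$, it follows that
\begin{equation}\label{small}
\|\Lambda-\lambda\|_{C^{17}(\R)}+\|w\|_{C^{17}(\R)}\le C_\epsilon\Theta .
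\end{equation}
This gives the bounds on $\Lambda$ and on $F\cdot c=\lambda+w\cdot c$. By \eqref{gdef} and \eqref{motion}, $(w\cdot c)'=2w\cdot c'$, or equivalently
\begin{equation}\label{compat}
w'\cdot c=\tfrac12(w\cdot c)' .
\end{equation}
We now realize $k$ and $w$ as gradients. On $\C^{I_n}\setminus\{0\}$ let
$$
S(x)=\ell^{-1}\Big(\sum_mm|x_m|^2/|x|^2\Big).
$$
If $|s-n|<2$, then $S(c(s))=s$. The gradient $\nabla S(c(s))$ has components $2(m-\ell(s))c_m(s)/\ell'(s)$, which do not depend on $n$.

\smallskip
\noindent{\bf Step 1: the transfer term $k$.} Where $x_nx_{n+1}\ne0$, let $z_m(x)$ be the unimodular numbers determined by
$$
z_n=\frac{x_n}{|x_n|},\qquad z_{n+1}=\frac{x_{n+1}}{|x_{n+1}|},\qquad z_{m-1}=z_mz_{m+1}.
$$
With $S=S(x)$, define
$$
P_n(x)=|x|\sum_{m\in I_n}\gamma^{m-S}A_m'(S)\,\im\big(x_m\overline{z_m(x)}\big).
$$
Let $|s-n|<1$. At $x=c(s)$ we have $z_m=e^{i\alpha_m(s)}$, so every imaginary part vanishes and $P_n=0$. The derivative of $P_n$ at this point in a direction $\xi$ is therefore
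$$
\sum_m\gamma^{m-s}A_m'(s)\big(\im(\xi_m\bar z_m)-A_m(s)\nu_m\big),
$$
where $\nu_m$ is the derivative of $\arg z_m$ in that direction. The sequence $\nu_m$ solves \eqref{fib}. Differentiating \eqref{laws} thus shows that $\sum_m\gamma^mA_m'A_m\nu_m=0$. What remains is $k(s)\cdot\xi$, so $\nabla P_n(c(s))=k(s)$.

\smallskip
\noindent{\bf Step 2: the damping term $w$.} Define
$$
Q_n(x)=|x|\;w(S)\cdot x-\tfrac12|x|^2\,w(S)\cdot c(S).
$$
At $x=c(s)$ with $|s-n|<1$ we have $Q_n=\frac12w\cdot c$ and, by \eqref{compat},
$$
\nabla Q_n=w+\big(w'\cdot c-\tfrac12(w\cdot c)'\big)\nabla S=w .
$$

\smallskip
\noindent{\bf Step 3: localization.} Choose $\chi_1\in C_c^\infty(-1,1)$ with $\sum_n\chi_1(s-n)=1$. The set
$$
\{A(s+1)A(s)A(s-1):s\in\supp\chi_1\}
$$
is a compact subset of $(0,\infty)$. Choose a real function $\chi_2\in C_c^\infty(\{z\ne0:|\arg z|<\pi/5\})$ that equals $1$ on a neighborhood of this set in $\C$. Let
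$$
G_n(x)=\chi_1(S(x)-n)\;\chi_2\big(\tau_n(x)/|x|^3\big)\;\big(\lambda\epsilon P_n(x)+Q_n(x)\big).
$$
The second cutoff keeps $x_n/|x|$ and $x_{n+1}/|x|$ away from zero. So $G_n$, extended by zero, belongs to $\mathcal G$ and has the support required in Lemma \ref{glue}.

Up to a shift of the indices, the cutoffs and $P_n$ depend on neither $n$ nor $\epsilon$. With \eqref{small} this gives
$$
\sup_n\|G_n\|_{\mathcal G}\le C\epsilon+C_\epsilon\Theta .
$$
Fix $\epsilon$, and then $\Theta_0$, so that the right side is at most $\eta_0$. By Steps 1 and 2, whenever $c_n(s)\ne0$,
$$
\nabla G_n(c(s))=\chi_1(s-n)\,(\lambda\epsilon k+w)+\tfrac12\chi_1'(s-n)\,(w\cdot c)\,\nabla S(c(s)),
$$
both sides being zero if $s-n\notin\supp\chi_1$. These gradients sum to $\lambda\epsilon k+w$, and Lemma \ref{glue} completes the proof.
\end{proof}

\subsection{Proofs of the two theorems}
Fix damping ratios with $\Theta\le\Theta_0$ and $\delta_m=0$ for $m<0$. Take $X$ from Proposition \ref{cascade}. Let $Y'\subset Y$ be a cube and put $\mu=|Y'|^{1/2}$. Every Borel probability measure on $\C^\Z$ is the image of normalized Lebesgue measure on $Y'$ under a measurable map, so we may regard $X$ as a function on $Y'$. Define
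$$
Jc=\mu^{-1}\mathbf 1_{Y'}\,X\cdot c,\qquad\mathcal B={\rm diag}(\beta_m)_{m\ge0},\qquad B_{Y'}=J\mathcal BJ^\top .
$$
The map $J$ is a real-linear isometry from $\ell^2(\mathbb N_0;\C)$ into $H$. Hence $B_{Y'}$ is normal, and its nonzero eigenvalues are $\beta_m$ and $\bar\beta_m$, $m\ge0$. By \eqref{beta} it is Hilbert--Schmidt, with operator norm at most one. Its kernel function is supported in $Y'\times Y'$.

Let $\dot s=\epsilon\Lambda(s)\gamma^{-s}$ with $s(0)=1$. The bounds on $\Lambda$ give, with $C$ depending only on $\sigma$,
\begin{equation}\label{clock}
\gamma+C^{-1}t\le\gamma^{s(t)}\le\gamma+Ct .
\end{equation}
For $s\ge1$, the vectors $c(s)$ and $F(s)$ are supported in $\{m\ge0\}$. Put $u(t)=\mu Jc(s(t))$. Proposition \ref{cascade} gives $J^\top\sigma(u)=\mu F$, so $u_t=-B_{Y'}\sigma(u)$ by \eqref{motion}. Therefore
$$
f(t)=-\mu J\mathcal B^{-1}c(1)+\int_0^t\sigma(u(t'))\,dt'
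$$
satisfies $u=-B_{Y'}f$ and solves \eqref{main} with $a=0$. It is supported in $Y'$.

We have $(f_t,u)=\mu^2F\cdot c$ and $J^\top f=-\mu\mathcal B^{-1}c$, and $c_m(s)=0$ unless $|m-s|<2$. Hence
\begin{equation}\label{bounds}
\|u(t)\|=\mu,\qquad\|f_I\|\le4\mu,\qquad\|f_t(t)\|\ge\frac{\lambda\mu}2,\qquad\|f(t)\|\ge\mu\gamma^{s(t)-2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{unstable}]
Since $\psi(r)/r$ is non-decreasing and \eqref{osgood} fails, $\sum_{m\ge0}\gamma^m\psi(\gamma^{-m})<\infty$. For $N$ large, the positive numbers
$$
\delta_m=\gamma^{N+m}\psi(\gamma^{-N-m})+\gamma^{-N-m},\qquad m\ge0,
$$
therefore have sum at most $\Theta_0$. Put $\omega_j=\gamma^{-N-j}$ for $j\ge0$. Choose disjoint cubes $Y_j\subset Y$ with $|Y_j|\le\omega_j^4$, and set
$$
B=\sum_{j\ge0}\omega_jB_{Y_j}.
$$
This orthogonal sum is normal and Hilbert--Schmidt. The eigenvalue $\omega_j\beta_m$ has imaginary part $r\in(0,\gamma^{-N-m}]$ and real part $\delta_mr>\psi(r)$. So $(Bg,g)>0$ for $0\ne g\perp N(B)$. The numerical range of a normal operator lies in the closed convex hull of its spectrum, so $W(B)\subset\Omega_\psi$.

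If $f$ is the solution constructed above for $Y_j$, then $f^j(t)=\omega_j^{-1}f(\omega_jt)$ solves \eqref{main} for $B$. By \eqref{bounds}, $\|f^j_I\|\le4\omega_j\to0$. The remaining assertions follow from \eqref{clock} and \eqref{bounds}.
\end{proof}

This completes the proof of Theorem \ref{criterion}.

\begin{proof}[Proof of Theorem \ref{slow}]
Let $N=\lfloor\Theta_0\tan\theta\rfloor$, with $\theta$ so close to $\pi/2$ that $N\ge4$. Take $\delta_m=\cot\theta$ for $0\le m<N$, and $\delta_m=0$ otherwise. Let $B$ be obtained from $B_{Y'}$ by replacing $\beta_m$ with $0$ for $m\ge N$. It has rank $2N$ and norm at most one, and it is $\theta$-sectorial by \eqref{beta}.

As long as $s(t)\le N-2$, the vector $J^\top f(t)$ is supported in $\{m<N\}$. So $Bf=B_{Y'}f$, and the function $f$ above solves \eqref{main} for $B$ up to that time. By \eqref{clock} and \eqref{bounds},
$$
\|f_t(t)\|\ge\frac\lambda8\|f_I\|\qquad\text{for }0\le t\le C^{-1}(\gamma^{N-2}-\gamma).
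$$
The theorem follows with $\kappa=\min(\lambda/8,\frac12\Theta_0\log\gamma)$ and $\theta_0$ close enough to $\pi/2$.
\end{proof}

\begin{rem}
The kernels and data of Theorem \ref{unstable} are square integrable, as required in \cite{LM}, but the construction does not make them bounded. We have not determined whether \eqref{osgood} remains necessary for bounded kernels and data, nor the best exponent in \eqref{decay} at a fixed angle $0<\theta<\pi/2$.
\end{rem}

\end{document}
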